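# Generalized Planning: Worst-Case Optimal QNP Policies, up to a Constant Factor, from FOND Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A qualitative numerical problem (QNP) stands for an infinite family of planning instances. Policies that solve the whole family can be computed by compiling its trajectory constraints into fully observable non-deterministic (FOND) planning. We give a compilation that also optimizes worst-case plan length, up to a constant factor. Consider the instances of a solvable QNP in which values are at most $N$ and every decrement removes at least one unit or reaches zero. We show that the best worst-case length is $\Theta(N^d)$ for an integer $d$, even for policies that know $N$ and see the values, and that one memoryless general policy attains it. With $n$ numerical variables and $m$ propositions, the degree $d$ and a finite-memory policy of that degree are obtained from FOND problems with $n\log_2(d+1)+O(m+n)$ atoms. The previous sound and complete compilation uses on the order of $n(m+n)$ atoms and has no optimality guarantee. The result extends to a separate bound for each variable, provided the bounds exceed a threshold. The threshold and the constant factors depend only on $m$ and $n$, exponentially.

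## 1 Introduction

In generalized planning, one policy has to serve an entire collection of problems [Levesque, 2005; Hu and De Giacomo, 2011]. Qualitative numerical problems are a standard model for such collections [Srivastava et al., 2011]. Their variables go up and down by unknown amounts, and the agent sees only which of them are zero. Two correct policies for the same QNP can behave very differently. Suppose that $n$ boxes, each holding up to $N$ items, must be emptied, and that taking an item from a box refills all boxes to its left. Always working on the leftmost non-empty box may take $(N+1)^n-1$ actions. Always working on the rightmost one takes at most $nN$.

Bonet, De Giacomo, Geffner and Rubin [2017] characterized the general policies of a QNP as the solutions of a finite abstraction under trajectory constraints. Their final result, Theorem 17, compiles these constraints into FOND planning for a restricted class of QNPs. Bonet and Geffner [2020] found that compilation to be incorrect, and gave a polynomial one that is sound and complete. It maintains a stack of variables and a counter for each stack depth, which takes on the order of $n(m+n)$ atoms for $n$ numerical variables and $m$ propositions. These results do not distinguish between the two policies above. The standard bound on plan length, obtained by counting valuations, is $O(N^n)$ [Bonet and Geffner, 2024].

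This paper strengthens the compilation theorem. For every QNP and every degree $d\le n$, we construct in polynomial time a FOND problem with $n\log_2(d+1)+O(m+n)$ atoms. On the instances with values at most $N$ and decrements that remove at least one unit or reach zero, it has the following properties.

- If it is solvable, each of its solutions gives a general policy that takes $O(N^d)$ actions. A memoryless general policy with this guarantee also exists.
- If it is unsolvable, every policy needs $\Omega(N^{d+1})$ actions in the worst case. This includes policies that are designed for one $N$, have unlimited memory, and observe the exact values.

For $d=n$, this is a sound and complete compilation with $O(m+n\log n)$ atoms. For the least solvable $d$, it shows that generality and qualitative sensing together cost only a constant factor in worst-case length. We prove a weighted form of the theorem, which gives the same conclusion for any sufficiently large bounds on the individual variables.

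After setting up the framework, we introduce rankings that certify a bound on plan length. We then prove that when no ranking exists, the environment can delay every policy. Finally, we compile the search for a ranking into FOND planning.

## 2 Framework

We use the QNPs of Bonet et al. [2017] and add a measure of plan length.

### 2.1 Model

A QNP $R$ is a STRIPS problem with negation over $m$ propositions, extended with a set $V$ of $n\ge1$ non-negative numerical variables. Preconditions and goals may contain the literals $X=0$ and $X>0$. For each $X\in V$, an action may have one of the effects $Inc(X)$ and $Dec(X)$. The QNP specifies the possible initial values and, for each effect and state, a non-empty set of possible new values $x'$. If $x$ is the old value, then $0\le x'\le x$ for $Dec(X)$, while $x'\ge x$ and $x'>0$ for $Inc(X)$. The agent observes the propositions and which variables are zero.

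An *instance* of $R$ is a QNP similar to $R$. That is, it differs from $R$ only in these sets of values, and it agrees with $R$ on whether $X=0$ and $X>0$ are initially possible, for each $X$.

The *projection* $R^o$ is the FOND problem whose states are the $M=2^{m+n}$ observations. In $R^o$, the effect $Inc(X)$ makes $X>0$ true. The effect $Dec(X)$ has the outcomes $X>0\mid X=0$ when $X>0$, and does nothing otherwise. We stop trajectories at the first goal state, so goal states have no applicable actions.

A transition $(s,a,s')$ of $R^o$ *increments* $X$ if $a$ has the effect $Inc(X)$. It *decrements* $X$ if $a$ has the effect $Dec(X)$ and $X>0$ still holds in $s'$.

### 2.2 Solutions

A *policy* is a partial function from observation histories to applicable actions. It is *memoryless* if it depends only on the last observation.

The trajectory constraint $C_X$ says that if $X$ is decremented infinitely often, then it is incremented infinitely often. This is equivalent to Definition 11 of Bonet et al. [2017], because a variable stays at zero until it is incremented. Let $C_V$ be the conjunction of the $C_X$.

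A policy is a *general policy* for $R$ if each of its maximal trajectories in $R^o$ either ends in a goal, or is infinite and violates $C_V$. These are exactly the policies that solve all instances of $R$ given $C_V$ [Bonet et al., 2017, Theorems 15 and 16].

A trajectory of a FOND problem is *fair* if, whenever an action is taken infinitely often in a state, each of its outcomes in that state occurs infinitely often. A *fair solution*, or strong cyclic plan, is a policy whose fair maximal trajectories all reach the goal [Cimatti et al., 2003].

### 2.3 Bounded Instances and Plan Length

**Definition 1 (Bounded Instances).** Let $B=(B_X)_{X\in V}$ be a vector of positive integers. An instance is *$B$-bounded* if $X\le B_X$ in all reachable states, and every $Dec(X)$ effect lowers $X$ by at least $1$ or results in $X=0$.

The $B$-bounded instance $R[B]$ is defined as follows. A variable that starts positive starts at $B_X$. The effect $Inc(X)$ sets $X$ to $B_X$. The effect $Dec(X)$ changes $x$ to either $0$ or $\max(x-1,0)$.

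For a general policy $\mu$, let $len(\mu,B)$ be the supremum of the number of actions that $\mu$ takes in a $B$-bounded instance. Let $opt(B)$ be the least worst-case number of actions with which $R[B]$ can be solved by a policy that sees the full history of states, values included. If $R[B]$ is unsolvable, then $opt(B)=\infty$.

The *load* of $X$ after a finite sequence of transitions is the number of decrements of $X$ since its last increment, or since the start if there was none. The *peak load* is the largest load over all prefixes.

**Lemma 2.** *(1) Along any trajectory of a $B$-bounded instance, the load of each $X$ stays below $B_X$. In particular, $C_V$ holds. (2) Every finite trajectory of $R^o$ in which each $X$ has peak load below $B_X$ is the projection of a trajectory of $R[B]$.*

*Proof.* For (1), each decrement lowers $X$ by at least $1$ and leaves it positive, and $X$ does not grow between increments. For (2), give $X$ the value $B_X$ minus its load when $X>0$ holds, and the value $0$ otherwise. ∎

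Hence $opt(B)\le len(\mu,B)$ for every general policy $\mu$.

**Example.** Bonet et al. [2017] consider two initially positive variables $X$ and $Y$ that must both be brought to zero. Action $a$ has the effects $Dec(X)$ and $Inc(Y)$, and action $b$ has the effect $Dec(Y)$. Their policy chooses $b$ whenever $Y>0$, and $a$ otherwise. It takes up to $N^2+2N$ actions in $R[(N,N)]$. The policy that chooses $a$ whenever $X>0$, and $b$ otherwise, is also general and takes at most $2N$. If $a$ is given the precondition $Y=0$, quadratic length cannot be avoided. ∎

## 3 Rankings

Fix positive integer weights $w=(w_X)_{X\in V}$ and an integer $d\ge0$. We write $N^w$ for the vector $(N^{w_X})_{X\in V}$. Our aim is to certify length $O(N^d)$ on the $N^w$-bounded instances. Unit weights give the case of a common bound $N$.

### 3.1 Labels and Steps

Let $D$ be the set of sums $\sum_{X\in J}w_X$, for $J\subseteq V$, that are at most $d$. A *schedule* is a function $\ell:V\to D\cup\{\infty\}$ with $\ell(X)\ge w_X$. The *levels* of $\ell$ are $0$ and those values of $\ell$ that are at most $d$. A *label* is a pair $(\ell,r)$, where $\ell$ is a schedule and $r$ gives an entry $r_j$ for each level $j$ of $\ell$. Entries come from a fixed linearly ordered set.

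**Definition 3 (Step).** A transition $e$ is a *step of level $j$* from $(\ell,r)$ to $(\ell',r')$ if $j$ is a level of $\ell$ and:

- **S1.** If $e$ increments $X$, or $\ell'(X)\ne\ell(X)$, then $\ell(X)\ge j+w_X$ and $\ell'(X)\ge j+w_X$.
- **S2.** $r'_i=r_i$ for all levels $i<j$.
- **S3.** $r'_j<r_j$, or $e$ decrements some $X$ with $\ell(X)=j$.

By S1, the two schedules have the same levels up to $j$, so S2 and S3 are meaningful. Informally, steps of level $j$ may occur about $N^j$ times, and $\ell(X)=j$ promises that $X$ can pay for no more than that. A variable that is refilled at level $j$ can pay for about $N^{j+w_X}$ decrements, which explains S1. We will use the following consequence of S1.

> $(*)$ If $\ell(X)=j$ holds before or after a step of level greater than $j-w_X$, then the step neither changes $\ell(X)$ nor increments $X$.

**Definition 4 (Ranking).** A *$(w,d)$-ranking* consists of a set of non-goal states of $R^o$, a memoryless policy $\mu$ defined on this set, and a label for each of its states. The set must contain all non-goal initial states. Every $\mu$-transition from the set must either end in a goal, or end in the set and be a step between the labels of its endpoints.

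**Example (continued).** Take unit weights, $d=1$, and the policy that prefers $a$. Give the states with $X>0$ the label with $\ell(X)=1$, $\ell(Y)=\infty$ and $r_0=1$. Give the remaining non-goal state $\ell(X)=\infty$, $\ell(Y)=1$ and $r_0=0$. Set $r_1=0$ everywhere. The transitions that bring $X$ to zero are steps of level $0$. The other transitions into non-goal states are steps of level $1$. ∎

### 3.2 Generalization with a Bound on Length

**Lemma 5.** *Consider a sequence of labels, drawn from a set of $q$ labels, in which consecutive labels are joined by steps.*

1. *If the sequence is infinite, its transitions violate $C_V$.*
2. *If $\beta,N\ge1$ and each $X$ has peak load at most $\beta N^{w_X}$, the sequence has at most $q(1+\beta)^nN^d$ terms.*

*Proof.* Fix one level for each step.

(1) Let $j$ be the least level used infinitely often. From some point on, all steps have level at least $j$. Then $j$ remains a level, and only steps of level $j$ can change $r_j$. Since $r_j$ takes finitely many values, infinitely many of these steps fail to lower it. By S3, some $X$ is decremented infinitely often while $\ell(X)=j$. By $(*)$, this $X$ is incremented only finitely often.

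(2) Fix a label $\lambda=(\ell,r)$ that occurs. A *$j$-block* is a maximal segment that contains no step of level at most $j$. Let $v_j$ be the number of $j$-blocks that contain $\lambda$, so that $\lambda$ occurs $v_d$ times. A *return* is the segment between two consecutive occurrences of $\lambda$, and its level is the least level of its steps. Then $v_j-1$ is the number of returns of level at most $j$.

In a return of level $j$, the entry $r_j$ ends where it began, and only steps of level $j$ can change it. So one of these steps does not lower it. That step decrements a variable $X$ whose current schedule value is $j$. By $(*)$, we have $\ell(X)=j$ in $\lambda$ as well. In particular $j\ge w_X\ge 1$, so $v_0=1$.

This return lies inside a $(j-w_X)$-block that contains $\lambda$. By $(*)$, $X$ is never incremented in such a block, so the block has at most $\beta N^{w_X}$ decrements of $X$. Different returns share no steps. Therefore

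$$v_j\le v_{j-1}+\sum_{X:\,\ell(X)=j}\beta N^{w_X}\,v_{j-w_X}.$$

Let $n_j$ be the number of variables with $\ell(X)\le j$. Induction on $j$ gives

$$v_j\le(1+\beta)^{n_{j-1}}\bigl(1+\beta(n_j-n_{j-1})\bigr)N^j\le(1+\beta)^{n_j}N^j.$$

Thus each label occurs at most $(1+\beta)^nN^d$ times. ∎

A ranking uses at most $M$ labels, and its policy takes one action in each labeled state that it visits. Lemmas 2 and 5 therefore give:

**Theorem 6 (Generalization with Rankings).** *The policy $\mu$ of a $(w,d)$-ranking is a general policy, and $len(\mu,\beta N^w)\le M(1+\beta)^nN^d$ for all positive integers $\beta$ and $N$.*

## 4 Completeness of Rankings

We now show that if there is no ranking, then every policy loses a full factor of $N$. We define a set of states by a nested fixed point. Inside the set we build a ranking. Outside it we build a strategy for the environment, which chooses the outcome of each action.

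### 4.1 The Fixed Point

A *context* is a pair $\kappa=(j,\ell)$, where $j\le d$ and $\ell$ is a function from a set $U\subseteq V$ to the positive integers. The contexts are the nodes of the following tree. The root has $j=0$ and $U=\emptyset$.

Given $(j,\ell)$ and a possibly empty set $W\subseteq V\setminus U$, the *extension by $W$* is the following pair $(j',\ell')$. The function $\ell'$ extends $\ell$ to $U'=U\cup W$ by $\ell'(X)=j+w_X$ for $X\in W$. The number $j'$ is the least value of $\ell'$ above $j$, or $\infty$ if there is none. The extension is a *child* of $(j,\ell)$ if $j'\le d$.

By induction from the root, every context has three properties:

- $j$ is $0$ or a value of $\ell$;
- each value of $\ell$ is the total weight of a subset of $U$;
- $w_X\le\ell(X)<j+w_X$ for all $X\in U$.

A variable $X$ is *spent* if $X\in U$ and $\ell(X)\le j$. A child has more spent variables than its parent, so the tree is finite.

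For a set $G$ of transitions, let $pre(G)$ be the set of states with an applicable action whose transitions all lie in $G$. For a context $\kappa$, a child $\kappa'=(j',\ell')$, and sets of states $L$ and $Z$, define two sets of transitions:

- $G_L$ is $G$ together with the transitions that end in $L$ and increment no variable in $U$.
- $E_{\kappa'}(Z)$ consists of the transitions that end in $Z$, increment no variable in $U'$, and decrement some $X$ with $\ell'(X)=j'$.

With lfp and gfp denoting least and greatest fixed points, let

$$\Phi_\kappa(G)=\operatorname{lfp}L.\ \Bigl(pre(G_L)\ \cup\bigcup_{\kappa'\text{ child of }\kappa}\operatorname{gfp}Z.\ \Phi_{\kappa'}\bigl(G_L\cup E_{\kappa'}(Z)\bigr)\Bigr).$$

By induction from the leaves, $\Phi_\kappa$ is monotone and the fixed points exist.

### 4.2 Inside the Fixed Point

In the next lemma only, schedules may also take as values subset sums of the weights that exceed $d$. Such values are not levels.

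**Lemma 7.** *For every context $\kappa=(j,\ell)$ and every $G$, there are a memoryless policy $\mu$ and labels $(\ell_s,r^s)$ on $L=\Phi_\kappa(G)$ such that:*

1. *$\ell_s$ agrees with $\ell$ on $U$, $\ell_s(X)\ge j+w_X$ for $X\notin U$, and $r^s_i=0$ for all levels $i<j$;*
2. *every $\mu$-transition from $L$ is in $G$, or ends in $L$ and is a step of level at least $j$.*

*Proof.* We first note two facts about labels that satisfy (1). A transition between them that increments no variable in $U$ satisfies S1 and S2 at level $j$. Conversely, a step of level at least $j$ between them increments no $X\in U$, because $\ell(X)<j+w_X$.

We argue by induction from the leaves. Let $\emptyset=L_0\subseteq L_1\subseteq\cdots$ be the approximations of $L$. The set $L_{i+1}$ is the union of the *pieces of stage $i$*. These are $pre(G_{L_i})$ and, for each child $\kappa'$, a set $Z$ with

$$Z=\Phi_{\kappa'}\bigl(G_{L_i}\cup E_{\kappa'}(Z)\bigr).$$

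Number all pieces in order of increasing stage. Assign each $s\in L$ to the first piece that contains it, and let $r^s_j$ be the number of that piece.

If the piece is $pre(G_{L_i})$, let $\mu(s)$ be a witnessing action. Let $\ell_s$ extend $\ell$ by $\infty$, and set the other entries to $0$. If the piece is a set $Z$, take the action and the rest of the label from the induction hypothesis for $Z$. Property (1) holds in both cases.

Let $e\notin G$ be a $\mu$-transition from a state $s$ assigned to a piece of stage $i$. If $e\in G_{L_i}$, then $e$ ends in an earlier piece and increments no variable in $U$. So it is a step of level $j$.

Otherwise, the piece of $s$ is the set $Z$ of a child $\kappa'=(j',\ell')$. By induction, either $e\in E_{\kappa'}(Z)$, or $e$ ends in $Z$ and is a step of level at least $j'$ for the labels of $Z$. In the first case $e$ is such a step too, by the first fact applied to $\kappa'$. By the second fact, $e$ increments no variable in $U'\supseteq U$.

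If the target of $e$ is assigned to an earlier piece, then $e$ is a step of level $j$. If not, both endpoints carry their labels from $Z$ with the same new entry $r_j$, and $e$ remains a step. ∎

### 4.3 Outside the Fixed Point

To prolong a play, the environment must protect the variables that are running low. Protecting one variable uses up others, and the agent may refill a protected variable just to force a change of strategy. The next proof shows that such interruptions cannot be much more frequent than the long stretches that the environment obtains. Let $c_k=(9nM)^k$.

**Lemma 8.** *Let $\kappa=(j,\ell)$ be a context with at most $k$ unspent variables, let $s\notin\Phi_\kappa(G)$, and let $N$ be a positive integer. The environment has a strategy from $s$ with the following property. In every play of length $t\le N^{d+1-j}$ in which no transition before the last increments a variable in $U$:*

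- **A1.** *no transition is in $G$;*
- **A2.** *each $X\notin U$ has peak load at most $c_kN^{w_X}$;*
- **A3.** *each unspent $X\in U$ is decremented at most $c_k\bigl(1+t/N^{d+1-\ell(X)}\bigr)$ times.*

*Proof.* Put $L=\Phi_\kappa(G)$ and $H=G_L$. Since $pre(H)\subseteq L$, the environment can answer any action at a state outside $L$ with a transition outside $H$. Such a transition is not in $G$, and it ends outside $L$ unless it increments a variable in $U$. This settles the case $k=0$, where A2 and A3 are vacuous.

Let $k\ge1$ and $\gamma=Mc_{k-1}$. We use induction on $k$.

*The strategy.* The play is divided into *rounds*, each of which starts outside $L$. At the start of a round, call $X\notin U$ *heavy* if its load is at least $2n\gamma N^{w_X}$. Let $\kappa'=(j',\ell')$, with domain $U'$, be the extension of $\kappa$ by the heavy variables.

Call $X$ *guarded* in this round if $X\in U'$ and $\ell'(X)>j$. Thus the guarded variables are the heavy ones and the unspent members of $U$. For guarded $X$, put $p_X=N^{d+1-\ell'(X)}$. This positive number is the same in all rounds in which $X$ is guarded.

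If $j'>d$, the round consists of one transition outside $H$, and we call it *long*.

If $j'\le d$, then $\kappa'$ is a child. Let $Z_0$ be the set of all states, and let

$$Z_{i+1}=\Phi_{\kappa'}\bigl(H\cup E_{\kappa'}(Z_i)\bigr).$$

These sets decrease, and $Z_M$ is the greatest fixed point, so $Z_M\subseteq L$. The round is divided into *phases*. A phase starts at a state in $Z_i\setminus Z_{i+1}$ for some $i<M$. It follows the inductive strategy for $\kappa'$ and $H\cup E_{\kappa'}(Z_i)$. After each transition, the first applicable rule below, if any, is used.

1. If the transition increments a variable in $U'$, the round ends and is *short*.
2. If the phase has lasted $N^{d+1-j'}$ transitions, the round ends and is *long*.
3. If the transition decrements some $X$ with $\ell'(X)=j'$, a new phase starts.

By rules 1 and 2, the induction hypothesis applies to each phase. Under rule 3 the transition is not in $E_{\kappa'}(Z_i)$, so it ends outside $Z_i$, and the new phase has a smaller index. Hence a round has at most $M$ phases.

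All rounds avoid $H$. This gives A1. It also shows that the next round starts outside $L$, unless a variable in $U$ has just been incremented.

*One round.* The following facts hold for a round of length $\tau$. The first two also hold for an unfinished round.

- **F1.** Counted from the start of the round, each $X\notin U'$ has peak load at most $\gamma N^{w_X}$.
- **F2.** Each guarded $X$ is decremented at most $\gamma(1+\tau/p_X)$ times.
- **F3.** If the round is long, then $\tau\ge p_X$ for each guarded $X$.

If $j'>d$, these are immediate, since $\tau=1$ and $p_X\le1$. Suppose $j'\le d$. Summing A2 over the phases gives F1. If $\ell'(X)=j'$, then $X$ is decremented at most once per phase. If $\ell'(X)>j'$, we sum A3 over the phases. Together these give F2. Finally, F3 holds because $\ell'(X)\ge j'$.

*Counting short rounds.* Between rounds, consider the potential

$$\Lambda=\sum_{X\notin U}\min\Bigl\{\frac{\mathrm{load}(X)}{\gamma N^{w_X}},\ 2n\Bigr\},\qquad 0\le\Lambda\le2n^2.$$

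A round raises each term by at most $1$. For heavy variables the term is already maximal, and for the others F1 applies. A short round that increments no variable in $U$ ends by incrementing a heavy variable, whose term falls from $2n$ to $0$. Such a round therefore lowers $\Lambda$ by at least $n$, while a long round raises it by at most $n$. So in any sequence of consecutive finished rounds that increment no variable in $U$,

$$\#\text{short}\le\#\text{long}+2n.$$

Now take consecutive rounds of the play, of total length $t'$, in all of which $X$ is guarded. The last may be unfinished. By F3, at most $t'/p_X$ of them are long. Applying the inequality to all but the last, we see that there are at most $2t'/p_X+2n+1$ rounds. By F2, the number of decrements of $X$ in these rounds is at most

$$\gamma\,(2n+1+3t'/p_X)\le3n\gamma\,(1+t'/p_X).\tag{1}$$

*The bounds.* An unspent $X\in U$ is guarded in every round, so (1) gives A3.

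For A2, let $X\notin U$ and consider any moment of the play. If $X$ is not heavy in the current round, its load is at most $(2n+1)\gamma N^{w_X}$ by F1.

Otherwise, take the maximal sequence of rounds, ending with the current one, in which $X$ is heavy. Loads start at $0$, so this sequence is preceded by a round in which $X$ is not heavy. It therefore starts with load at most $(2n+1)\gamma N^{w_X}$. Its length satisfies $t'\le N^{d+1-j}=p_XN^{w_X}$. By (1), the current load is at most

$$(2n+1)\gamma N^{w_X}+3n\gamma(1+N^{w_X})\le9n\gamma N^{w_X}=c_kN^{w_X}.$$

This proves A2. ∎

From now on, let $c=(9nM)^n+1$. This constant does not depend on $w$ or $d$.

**Theorem 9 (Completeness).** *If $R$ has no $(w,d)$-ranking, then $opt(B)>N^{d+1}$ for every positive integer $N$ and every $B\ge cN^w$.*

*Proof.* Let $\kappa$ be the root, and let $G$ be the set of transitions into goal states. Suppose that $\Phi_\kappa(G)$ contains all non-goal initial states. Take the policy and labels of Lemma 7, and replace schedule values above $d$ by $\infty$. This preserves S1–S3 and gives a ranking, contrary to the assumption.

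So some non-goal initial state lies outside $\Phi_\kappa(G)$. Apply Lemma 8 with $k=n$. The environment avoids the goal for $N^{d+1}$ transitions, or until the agent stops, and keeps each load at most $c_nN^{w_X}<B_X$. By Lemma 2, this strategy can be carried out in $R[B]$. It works against every choice of actions, and hence also against policies that see the values. ∎

## 5 Optimal QNP Solving as FOND Planning

Our compilation lets the planner maintain a label and requires each transition to be a step. Storing the entries of a label as separate counters would take on the order of $n(m+n)$ atoms. We pack them into one short word, using the succinct tree code of Jurdziński and Lazić [2017]. We include a proof of the form that we need. Symbols are ordered by $0<\#<1$.

**Lemma 10 (Succinct Code).** *Any set of at most $2^g$ tuples of length $h$ over a linear order can be coded by words over $\{0,\#,1\}$, each of length at most $g+h$ and with exactly $h$ symbols $\#$, so that the following holds. If tuples $u$ and $u'$ agree in their first $i$ entries, their codes agree through the $i$th $\#$. If moreover the next entry is smaller in $u'$, the codes first differ at a position preceded by exactly $i$ symbols $\#$, and the code of $u'$ is smaller there.*

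*Proof.* Use induction on $g+h$. For $h=0$, take the empty word. Otherwise let $x$ be a median of the first entries, so that at most half of the tuples start below $x$ and at most half start above it. Code these two groups recursively, if they are non-empty, and prefix their codes with $0$ and $1$ respectively. For the tuples that start with $x$, code their tails recursively and prefix the codes with $\#$. Tuples in different groups are correctly ordered by the first symbol. For tuples in the same group, the claim follows by induction. ∎

### 5.1 The Translation

Let $K=m+2n+1$. The FOND problem $T(R,w,d)$ has the atoms of $R^o$ and three registers: a word $z\in\{0,\#,1\}^K$, a schedule $\ell$, and a control register. It starts in an initial state of $R^o$ with fixed register contents. Its actions execute the following program, and its goal is that the program halts with success.

0. If the state of $R^o$ is a goal, halt with success. Otherwise the planner fills in $z$ and $\ell$ as it wishes.
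1. The planner chooses an action $a$ that is applicable in $R^o$. Its propositional and $Inc$ effects are applied. Then, for each effect $Dec(X)$ of $a$ such that $X>0$ holds, an action with effect $X>0\mid X=0$ is executed.
2. If the state of $R^o$ is a goal, halt with success.
3. The planner moves a pointer along $z$ from the left and stops at a position $p$. A number $j$ starts at $0$ and advances to the next level of $\ell$ whenever the pointer leaves a symbol $\#$. If there is no next level, the pointer cannot leave that symbol.
4. The planner does one of two things. It replaces $z_p$ by a smaller symbol. Or it names a variable $X$ such that $\ell(X)=j$, $a$ has the effect $Dec(X)$, and $X>0$ holds, and replaces $z_p$ by any symbol. In both cases it then rewrites the symbols after $p$ as it wishes.
5. For each $X$ with $\ell(X)\ge j+w_X$, the planner overwrites $\ell(X)$ by any value in $D\cup\{\infty\}$ that is at least $j+w_X$. For every other $X$, the program continues only if $a$ does not have the effect $Inc(X)$. Then it returns to line 1.

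The only non-deterministic actions are those in line 1. Registers are read and written one symbol or one schedule value at a time. The next level in line 3 is found by a pass over the variables that keeps a running minimum. So the control register needs to hold only a program location, an action of $R$, a variable, a position, and two elements of $D\cup\{\infty\}$. The problem can thus be written down in time polynomial in $d$ and the sizes of $R$ and $w$.

All registers are stored in binary. Each $\ell(X)$ has at most $|D|\le\min(d+1,2^n)$ possible values, and the word $z$ takes $2K$ atoms. After removing duplicates, $R^o$ has at most $9^{m+n}$ actions, so the control register takes $O(m+n)$ atoms. The total is $n\log_2(d+1)+O(m+n)$. The number of pairs $(z,\ell)$ is at most

$$Q=3^{m+2n+1}\,2^{n^2}.$$

### 5.2 Generalization and Optimality

**Theorem 11 (Optimal Generalization with a FOND Planner).** *Let $R$ be a QNP with $m$ propositions and $n$ numerical variables, let $w$ be positive integer weights, and let $d\ge0$ be an integer. The FOND problem $T=T(R,w,d)$ has $n\log_2(d+1)+O(m+n)$ atoms and satisfies the following.*

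**(a)** *Every fair solution of $T$ induces a general policy $\mu$ for $R$ such that*

$$len(\mu,\beta N^w)\le Q(1+\beta)^nN^d\qquad\text{for all positive integers }\beta,N.$$

*If $T$ has a fair solution, then some memoryless general policy satisfies this bound with $M$ in place of $Q$.*

**(b)** *If $T$ has no fair solution, then $opt(B)>N^{d+1}$ for every positive integer $N$ and every $B\ge cN^w$.*

**(c)** *If $d\ge\sum_Xw_X$, then $T$ has a fair solution if and only if $R$ has a general policy.*

*Proof.* We read $(z,\ell)$ as a label. Let $0=j_0<j_1<\cdots$ be the levels of $\ell$. The entry $r_{j_i}$ is the possibly empty part of $z$ formed by the positions preceded by exactly $i$ symbols $\#$. Entries are ordered lexicographically.

Each completed pass through lines 1–5 performs a transition of $R^o$, and this transition is a step of level $j$. Line 5 enforces S1. The symbols before $p$ are unchanged, which gives S2. Position $p$ belongs to the entry of level $j$ both before and after the pass, so line 4 gives S3.

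*From a fair solution to a general policy.* The induced policy $\mu$ runs the solution internally. It outputs the actions chosen in line 1 and reads their outcomes from the next observation. Finite trajectories are fair, so the solution never stops before success. Hence every finite maximal trajectory of $\mu$ ends in a goal. By Lemma 5(1), every infinite one violates $C_V$. So $\mu$ is general. The bound in (a) follows from Lemma 2 and Lemma 5(2) with $q=Q$.

*From a ranking to a fair solution.* Suppose that $R$ has a $(w,d)$-ranking. List the entries of each label in order of level, and pad the list to length $n+1$. Apply Lemma 10 with $g=m+n$, and pad the codes with $0$ to length $K$. The planner follows the policy of the ranking and keeps the code and schedule of the current state in its registers.

Consider a step of the ranking of level $j_i$. The two tuples agree in their first $i$ entries. If the step lowers $r_{j_i}$, let $p$ be the first position at which the codes differ. Otherwise the step decrements some $X$ with $\ell(X)=j_i$, and we let $p$ be the position just after the $i$th $\#$. In both cases, Lemma 10 and S1 show that lines 3–5 can write the new code and schedule. So this policy never stops before success.

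It remains to show that its infinite trajectories are unfair. Such a trajectory makes infinitely many passes. By Lemma 5(1), some $X$ is decremented infinitely often and incremented finitely often. Then $X>0$ holds from some point on. Since $T$ is finite, an action with effect $X>0\mid X=0$ is taken infinitely often in one state, while its outcome $X=0$ occurs only finitely often. The trajectory is therefore unfair, and the policy is a fair solution.

*The remaining claims.* If $T$ has no fair solution, there is no ranking, and (b) follows from Theorem 9.

If $T$ has a fair solution, then $opt(cN^w)=O(N^d)$ by the bound already proved. By Theorem 9 a ranking exists, and Theorem 6 gives the memoryless policy in (a).

One direction of (c) is part of (a). For the other, suppose that $R$ has a general policy. By Lemma 2, this policy solves $R[cN^w]$. A finite problem in which the goal can be forced is solvable within as many actions as it has reachable states. Hence

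$$opt(cN^w)\le2^m\prod_X(cN^{w_X}+1)=O(N^d).$$

By (b), $T$ has a fair solution. ∎

The proof shows that the fair solutions of $T$ are the policies that never stop before success. This is a safety requirement on a finite problem, so $T$ has a memoryless fair solution whenever it has one at all. Any sound and complete FOND planner can therefore be used, and the general policy that it yields has finite memory.

**Corollary 12 (Optimal General Policies).** *Suppose that $R$ has a general policy and a non-goal initial state. For weights $w$, let $d(w)\le\sum_Xw_X$ be the least $d$ for which $T(R,w,d)$ has a fair solution.*

1. *As $N\to\infty$, we have $opt(N^w)=\Theta(N^{d(w)})$. This order is attained by one memoryless general policy that does not depend on $N$. It is also attained by the policy induced by any fair solution of $T(R,w,d(w))$.*
2. *Let $B$ be any vector with $B_X\ge2c$ for all $X$, and put $w_X=\lfloor\log_2(B_X/c)\rfloor$. Every fair solution of $T(R,w,d(w))$ induces a general policy $\mu$ with*
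$$len(\mu,B)\le\rho\cdot opt(B),\qquad\rho=Q(1+2c)^n=2^{O(n^2(m+n))}.$$
*Some memoryless general policy satisfies the same inequality. Moreover, $opt(B)$ is within a factor $\rho$ of $\prod_{X\in J}B_X$ for some $J\subseteq V$.*

*Proof.* Write $d=d(w)$. If $d=0$, the lower bounds below hold because at least one action is needed. Otherwise they come from Theorem 11(b) for $d-1$.

For (1), the upper bounds are Theorem 11(a) with $\beta=1$. For $N\ge c$, we have $N^w\ge c\lfloor N/c\rfloor^w$, and so $opt(N^w)\ge\lfloor N/c\rfloor^d$.

For (2), we have $c\,2^w\le B\le2c\,2^w$. Theorem 11 with $N=2$ and $\beta=2c$ gives

$$2^d\le opt(B)\le len(\mu,B)\le\rho\,2^d,$$

both for the induced policies and for the memoryless one. The translation depends on $d$ only through $D$. So the least solvable $d$ equals $\sum_{X\in J}w_X$ for some $J\subseteq V$. For this set, $(2c)^{-n}\prod_{X\in J}B_X\le2^d\le\prod_{X\in J}B_X$. ∎

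In part 2, the number and size of the FOND problems are polynomial in the size of $R$ and the binary length of $B$.

**Example (continued).** Take unit weights. The ranking of Section 3 shows that $T(R,w,1)$ is solvable. Whichever fair solution the planner returns, the resulting policy has linear length. If $a$ has the precondition $Y=0$, then $T(R,w,1)$ is unsolvable and $T(R,w,2)$ is solvable. The planner's failure on the first problem proves that no policy has subquadratic worst-case length. ∎

With unit weights and $d=n$, Theorem 11 is a sound and complete compilation with $O(m+n\log n)$ atoms. A known lower bound shows that its dependence on $n$ is of the right order. Under the Exponential Time Hypothesis (ETH), Rabin games with $v$ vertices and $k$ pairs cannot be solved in time $2^{o(k\log k)}v^{O(1)}$ [Calude et al., 2022; Casares et al., 2024, Theorem 4.1]. In such a game, the agent wins an infinite play if, for some $i\le k$, the $i$th good set of vertices is visited infinitely often and the $i$th bad set only finitely often.

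**Corollary 13.** *Under ETH, no polynomial-time translation maps every QNP to a FOND problem that has $o(n\log n)+O(m)$ atoms and has a fair solution exactly when the QNP has a general policy.*

*Proof.* We simulate a Rabin game by a QNP with $O(\log v)$ propositions and initially positive variables $X_1,\dots,X_k,Y$. The propositions store the current vertex and a program location. The agent's moves are actions. The opponent's moves are read bit by bit, each bit by executing $Inc(Y)$ and then $Dec(Y)$ and testing whether $Y=0$.

On entering a vertex, a forced action applies $Dec(X_i)$ for the good sets that contain the vertex. A second forced action applies $Inc(X_i)$ for the bad sets that contain it. The goal is reached only by extra actions, one of which is applicable whenever some $X_i$ is zero.

The trajectories that keep all $X_i$ positive represent the plays of the game. They satisfy $C_Y$, and they violate $C_V$ exactly when the agent wins the play. So a general policy exists if and only if the agent wins the game. A FOND problem with $f$ atoms is solvable in time $2^{O(f)}$ times a polynomial in its size. The assumed translation would therefore contradict the bound above. ∎

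## 6 Discussion

The trajectory constraints of a QNP determine which policies reach the goal. We have shown that the same abstraction also determines the best worst-case plan length on sufficiently large bounded instances, up to a constant factor, and that a FOND planner can find a general policy that attains it. For a common bound on the variables, the optimal degree is computable in time $2^{O(m+n\log n)}$ times a polynomial in the size of $R$. Plain QNP solvability is already EXPTIME-complete [Bonet and Geffner, 2020].

Several of our tools come from earlier work. The idea of having a FOND planner maintain evidence of termination is due to Bonet et al. [2017] and Bonet and Geffner [2020]. Our labels refine the Rabin measures of Klarlund and Kozen [1991], and the fixed point in Section 4 follows the pattern of Piterman and Pnueli [2006]. Majumdar, Sağlam and Thejaswini [2024] combined Rabin measures with the succinct trees of Jurdziński and Lazić [2017]. For solvability alone, a translation with $O(m+n\log n)$ atoms could also be derived from their algorithm by a generic machine simulation. What is new here is the control of plan length: the weighted levels, the matching environment strategy of Lemma 8, and a direct translation in which every solution inherits the bound.

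The instances $R[B]$ are close to the consumption games of Brázdil et al. [2012], who study which capacities allow a play to continue forever. Our question is how long it can last when it must end. Integer growth rates are known for deterministic size-change systems, which have no controller [Zuleger, 2015]. Ajdarów and Kučera [2021] prove a gap between $O(N^d)$ and $\Omega(N^{d+1})$ for games on vector addition systems, where effects are fixed and counters have no upper bound. In those games, optimal strategies can require memory. In ours, memoryless policies are optimal up to a constant factor.

The guarantee has limits. It concerns the worst case over all instances with given bounds, and a particular instance may admit a much shorter plan. The lower bound uses the semantics of Bonet et al. [2017], under which an increment may leave a positive value unchanged. The constants $c$ and $\rho$ are exponential, and we do not know their best values. Finally, the policy must in general depend on the weights. If the agent has to commit irrevocably to emptying either $X$ or $Y$, the right choice depends on which bound is smaller.
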